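# The Boundary of Extended Distributional Learning for Bounded Languages and Co-Word Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kanazawa and Yoshinaka (2023) introduced the class **EXREG** of context-free languages that can be learned from positive data and membership queries when nonterminals are extended regular expressions over the quotients of the target. They asked for a delineation of this class. We give one for two families of languages. Our main theorem is that it is decidable whether a given bounded semilinear language belongs to **EXREG**. This covers every context-free language of polynomial growth. By contrast, deciding whether such an input is context-free at all is known to be at least as hard as Hilbert's tenth problem over the rationals. We also prove that the co-word problem of a finitely generated group belongs to **EXREG** if and only if the group is virtually free.

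**Keywords:** distributional learning; extended regular closure; bounded languages; Presburger arithmetic; virtually free groups

## 1. Introduction

A distributional learner of the dual kind (Clark and Yoshinaka, 2016) gives each nonterminal $B$ a meaning $X_B$, a set of strings that can be recognized by asking membership queries about the target language $L$. It keeps a production $B_0\to w_0B_1w_1\dots B_nw_n$ as long as the data do not refute the inclusion

$$X_{B_0}\supseteq w_0X_{B_1}w_1\dots X_{B_n}w_n. \tag{1}$$

The meanings are built from the *quotients* $u\backslash L/v=\{x\mid uxv\in L\}$. Early learners used finite intersections of quotients, and Kanazawa and Yoshinaka (2021) admitted all Boolean operations. Kanazawa and Yoshinaka (2023) added concatenation and Kleene star. The languages that their learner identifies, for some values of its two parameters, form the class **EXREG**. They placed several languages inside this class and one outside it, and named its delineation as the most pressing problem left open.

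One of their examples is $\{x\in\{a,b\}^*\mid |x|_a\ne|x|_b\}$, the co-word problem of the group $\mathbb Z$. All the others are *bounded*, that is, contained in a set $w_1^*\dots w_k^*$. We settle the question for both families.

Our main result (Theorem 12) is an algorithm that decides whether a bounded semilinear language belongs to **EXREG**. When the answer is positive, the algorithm produces a grammar and meanings for its nonterminals. A context-free language is bounded exactly when it has polynomial growth (Latteux and Thierrin, 1984), so the theorem applies to all such languages.

The input need not be context-free. Ginsburg and Spanier (1966) characterized the bounded context-free languages but left open whether their criterion is decidable. Leroux et al. (2014) solved the case of a single system of linear inequalities. Cadilhac (2026) has since reduced the solvability of polynomial equations over $\mathbb Q$ to the general case, and a recent preprint (OpenAI, 2026) states that this Diophantine problem is undecidable. Granting that result, the same inputs admit a test for learnability but no test for context-freeness. Our proofs use neither of these two papers.

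The main difficulty is that there are infinitely many possible meanings, and a meaning may be much larger than the set its nonterminal generates. We show that a set closed under a production $B\to a^pBb^q$ must spread out wherever the quotients reveal no relation between the two ends of a string. We also show that it need not spread any further. The amount of spreading can be expressed in Presburger arithmetic with one multiplicative parameter, which is decidable.

Our second result (Theorem 14) is an analogue of the theorem of Muller and Schupp (1983). Many groups that are not virtually free have a context-free co-word problem, including $\mathbb Z^2$ (Holt et al., 2005) and Thompson's group $V$ (Lehnert and Schweitzer, 2007). We prove that a co-word problem belongs to **EXREG** exactly when the group is virtually free.

## 2. Basic Definitions and Properties

### 2.1. Closures and Pre-fixed Points

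The *extended regular closure* of a family of languages is the least class that contains the family and the regular sets and is closed under Boolean operations, concatenation and star. If the family is closed under quotients, then so is its closure, by the rules of Brzozowski (1964). We write $\mathcal E(L)$ for the closure of the quotients of $L$.

A *pre-fixed point* of a context-free grammar $G$ with start symbol $S$ is a tuple $(X_B)_B$ that satisfies (1) for every production. It follows that $X_B$ includes the language $L_G(B)$ generated from $B$. The tuple is a *sound pre-fixed point* (SPP) if $X_S=L(G)$. A language is *certified in* a class $\mathcal D$ if it has a grammar with an SPP whose components lie in $\mathcal D$. By definition, $L\in\mathbf{EXREG}$ if and only if $L$ is certified in $\mathcal E(L)$.

Two standard transformations carry along a pre-fixed point with components in an extended regular closure.

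- *Chomsky normal form* (for $L(G)-\{\varepsilon\}$). New nonterminals for letters and for tails of right-hand sides receive singletons and products. The remaining steps introduce only productions that abbreviate derivations.
- *Refinement* by a morphism $\eta$ onto a finite monoid. Each $B$ is split into nonterminals $(B,m)$, which generate $L_G(B)\cap\eta^{-1}(m)$ and receive $X_B\cap\eta^{-1}(m)$.

### 2.2. Presburger Arithmetic

The semilinear sets are the Presburger-definable ones (Ginsburg and Spanier, 1966). Each has a *description*: a Boolean combination of linear inequalities and of congruences to a common *modulus*.

In the quantifier elimination of Cooper (1972), each inequality left after eliminating a variable $p$ is of one of two kinds. It is either an original inequality without $p$ or, up to its constant term, the result of cancelling $p$ between two original inequalities.

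A *parametric formula* is a Presburger formula that may also use the function $x\mapsto tx$, for a single variable $t$ that is never quantified.

**Theorem 1 (Bogart et al., 2017; see also Mansutti and Starchak, 2025)** *Given a parametric formula with no free variable other than $t$, one can decide whether it holds for some $t\in\mathbb N$.*

### 2.3. Bounded Languages

A *bounded semilinear language* is given by nonempty strings $w_1,\dots,w_k$ and a semilinear set $P\subseteq\mathbb N^k$:

$$L=\{w_1^{x_1}\dots w_k^{x_k}\mid x\in P\}.$$

Such a presentation can be computed from any context-free grammar for a bounded language (Ginsburg and Spanier, 1964). We fix $L$ until the end of Section 4.

Let $A=\{a_1,\dots,a_k\}$ consist of distinct letters, and let $\theta$ be the morphism $a_i\mapsto w_i$. Put $R=a_1^*\dots a_k^*$ and $R_{ij}=a_i^*\dots a_j^*$. We identify a string of $R$ with its vector of exponents.

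For any strings $z_1,\dots,z_n$, the condition $z_1^{e_1}\dots z_n^{e_n}=\theta(x)$ on $(e,x)$ is effectively semilinear, being the Parikh image of a rational relation. The cross-section theorem (Eilenberg, 1974) gives a regular $R_0\subseteq R$ that $\theta$ maps bijectively onto $\theta(R)$. We can find one by search, since bijectivity is a Presburger condition. Define

$$K=\theta^{-1}(L)\cap R_0,$$

and let $\mathcal D$ be the extended regular closure of the sets $\theta^{-1}(u\backslash L/v)$. The class $\mathcal D$ is closed under quotients.

**Lemma 2** *$L\in\mathbf{EXREG}$ if and only if $K$ is certified in $\mathcal D$. Both translations are effective.*

**Proof** For a language $X$ over the alphabet of $L$, define a matrix $\hat X$, indexed by the proper suffixes of the $w_i$ (including $\varepsilon$), by

$$\hat X_{s,s'}=\{y\in A^*\mid s\,\theta(y)\in Xs'\}.$$

The map $X\mapsto\hat X$ preserves arbitrary unions and differences. Also $\widehat{XY}=\hat X\hat Y$. The inclusion $\supseteq$ is immediate. For the other inclusion, given $s\theta(y)=xx's''$, cut $y$ after its shortest prefix $y_1$ with $|s\theta(y_1)|\ge|x|$.

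If $X$ is finite or regular, so are the entries of $\hat X$. If $X=u\backslash L/v$, then $\hat X_{s,s'}$ is the union of a finite set and the sets $\theta^{-1}(us\backslash L/pv)\,y_2$ with $|y_2|=|s'|$ and $\theta(y_2)=ps'$. By induction, using Kleene's theorem for the star, $\hat X$ has entries in $\mathcal D$ whenever $X\in\mathcal E(L)$.

Suppose that $L$ is certified in $\mathcal E(L)$. Replace each nonterminal by a matrix of nonterminals and each terminal string $w$ by $\widehat{\{w\}}$, and multiply out. The $(\varepsilon,\varepsilon)$ entry for $S$ generates $\theta^{-1}(L)$, and the entries of the matrices $\hat X_B$ form an SPP. Refining by the syntactic morphism $\eta$ of $R_0$ and adding a start symbol certifies $K$.

For the converse, call $m$ *live* if $\eta^{-1}(m)$ contains a substring of a string in $R_0$. Factors of live elements are live. For live $m$, the map $\theta$ is injective on $\eta^{-1}(m)$, because one context embeds this whole class in $R_0$.

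Put $Y^m=\theta(Y\cap\eta^{-1}(m))$. We show by induction that $Y^m\in\mathcal E(L)$ for all $Y\in\mathcal D$ and all live $m$. Regular sets and unions are clear. For $Y=\theta^{-1}(X)$ we have $Y^m=X\cap(A^*)^m$. Injectivity gives $(\overline Y)^m=(A^*)^m-Y^m$. Finally,

$$(YZ)^m=\bigcup_{m_1m_2=m}Y^{m_1}Z^{m_2},\qquad (Y^*)^m=\bigcup_{m_1\cdots m_n=m}Y^{m_1}\dots Y^{m_n},$$

and the last union is a regular expression in the sets $Y^{m'}$ with $m'$ live.

Now refine a grammar certifying $K$ by $\eta$ and add a start symbol. Discard the nonterminals whose $m$ is not live, since they are useless. Applying $\theta$ to the productions and to the SPP certifies $L$. ■

If $u\backslash L/v$ is nonempty, then $u$ is a prefix and $v$ is a suffix of a string in $\theta(R)$. All such strings lie in one computable set $z_1^*\dots z_n^*$. We can therefore list the sets $\theta^{-1}(u\backslash L/v)\cap R$, omitting only empty ones, as a family $(O_e)_{e\in\mathbb N^{2n}}$ for which the relation $x\in O_e$ is effectively semilinear in $(e,x)$. Fix a description of this relation, with modulus $\mu_0$.

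We call a set *definable* if it is a subset of $R$ and belongs to $\mathcal D$.

**Lemma 3** *The definable sets are generated from the $O_e$ and the regular subsets of $R$ by union, complement in $R$, and the product $X\circ Y=XY\cap R$. In particular, they are semilinear.*

**Proof** Since $R$ is closed under substring, intersection with $R$ can be pushed through all the operations, as in Lemma 1 of Kanazawa and Yoshinaka (2023). It remains to remove the star. In any factorization of a string of $R$, at most $k-1$ factors contain two distinct letters. Hence

$$X^*\cap R=Z\big((X\cup\{\varepsilon\})Z\big)^{k-1}\cap R,\qquad\text{where } Z=(X\cap a_1^*)^*\dots(X\cap a_k^*)^*.$$

The set $Z$ is regular, because every submonoid of $a_i^*$ is regular. ■

## 3. The Geometry of Definable Sets

### 3.1. Planes and Walls

Let $i<j$. A *plane* of type $(i,j)$ consists of the strings in $R_{ij}$ with given exponents $x_{i+1},\dots,x_{j-1}$. We identify it with $\mathbb N^2\subseteq\mathbb Z^2$ through the coordinates $(l,r)=(x_i,x_j)$. Thus $x+(p,q)$ is the string $a_i^pxa_j^q$.

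A *row* fixes $r$ and a *column* fixes $l$. The coordinatewise order $\le$ and the distance (in the maximum norm) are used only within a plane. "Boundedly many" means at most some number that does not depend on the plane, or on the row, column or progression considered in it. Translates of definable sets by vectors of $\mathbb Z^2$, cut back to $\mathbb N^2$, are definable by concatenation and quotient.

Take a description of $X\subseteq R_{ij}$ that includes the conditions $l\ge0$ and $r\ge0$. In each plane, every inequality involving $l$ or $r$ has a boundary line, which we call a *wall*. The position of a wall depends on the plane. Its *direction*, a primitive integer vector up to sign, does not.

**Lemma 4** *Let $X\subseteq R_{ij}$ have a description with modulus $\mu$.*

*(a) Along any progression with difference in $\mu\mathbb Z^2$, membership in $X$ changes boundedly many times.*

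*(b) Fix $\rho$. For all but boundedly many points $x$ of each plane, the walls within distance $\rho$ of $x$ share one direction $u$ (take $u=(1,0)$ if there are none). Within distance $\rho$ of such a point, membership in $X$ is invariant under translation by multiples of $\mu u$.*

*(c) For every $n\ge1$ there is $M_0\ge1$ such that each positive multiple $M$ of $M_0$ has a bound $\rho$ with the following property. For every $x\in X$ outside boundedly many columns and for either sign, $x+(\pm M,d)\in X$ for some multiple $d$ of $n$ with $|d|\le\rho$.*

**Proof** In (a), the congruences are constant and each inequality changes value at most once.

In (b), the points within distance $\rho$ of two nonparallel walls lie in a parallelogram of fixed size. Near any other point, the stated translations preserve every inequality and congruence.

For (c), let $M_0$ be divisible by $n\mu u_1$ for every nonvertical wall direction $u=(u_1,u_2)$. Let $\rho$ bound the lengths of the vectors $(M/u_1)u$. Exclude the columns within distance $\rho$ of a vertical wall and the columns of the exceptional points of (b). Then translate by $\pm(M/u_1)u$. ■

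**Lemma 5** *One can compute a finite set $U$ of directions such that, for every definable $X$ and all $i<j$, the set $X\cap R_{ij}$ has a description whose walls have directions in $U$.*

**Proof** Let $Q$ be the finite set of ratios of nonzero coefficients in the inequalities that describe $x\in O_e$. We maintain the following property by induction along Lemma 3: whenever an inequality involves both $x_i$ and $x_j$, the ratio of their coefficients is, up to sign, a product of at most $j-i$ members of $Q$.

Only the product needs attention. We have

$$(X\circ Y)\cap R_{ij}=\bigcup_{h=i}^{j}(X\cap R_{ih})(Y\cap R_{hj}), \tag{2}$$

and in each term we eliminate the position of the cut within block $h$.

If $i<h<j$, an inequality involving both $x_i$ and $x_j$ can arise only from one inequality for $X$ and one for $Y$. Their ratios multiply, up to sign.

If $h=i$, let $q$ be the number of letters $a_i$ in the second factor. The inequalities for the first factor compare $x_i-q$ with constants, so cancelling $q$ gives only ratios already present for $Y$. The case $h=j$ is symmetric. ■

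We include both axes in $U$. Let $V$ be the set of primitive vectors in $\mathbb N^2$ whose direction is in $U$. A nonzero $c\in\mathbb N^2$ is either a multiple of one member of $V$ or lies strictly between two members that are consecutive in angular order. We call these one or two vectors the *neighbors* of $c$.

### 3.2. Barriers

We next mark the places where the quotients can relate the two ends of a string. A set has a *horizontal change* at $x\in R_{ij}$ if it contains exactly one of $x$ and $x+(\mu_0,0)$. A *vertical change* is defined in the same way with $(0,\mu_0)$.

For $N\in\mathbb N$, define the *barrier* $\Lambda^{ij}_N\subseteq R_{ij}$ by induction on $j-i$. It contains $x$ if one of the following holds.

- For some $e$ with entries at most $N$, the set $O_e$ has both a horizontal and a vertical change within distance $N$ of $x$.
- For some $h$ with $i<h<j$, the concatenation $\Lambda^{ih}_N\Lambda^{hj}_N$ has a point within distance $N$ of $x$.

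We omit the type when it is clear. A set is *thin* if it has boundedly many points in each row and in each column.

**Lemma 6** *The relation $x\in\Lambda_N$ is effectively semilinear in $(N,x)$. Every point within distance $d$ of $\Lambda_N$ lies in $\Lambda_{N+d}$. For each fixed $N$, the set $\Lambda_N$ is definable and thin.*

**Proof** All assertions except thinness follow directly from the definition. By Lemma 4(a), each $O_e$ has boundedly many horizontal changes per row and boundedly many vertical changes per column. So the first clause contributes a thin set.

For the second clause, fix a plane and a value of $x_j$. By induction, there are boundedly many possibilities for the number of letters $a_h$ in the second factor. Each determines their number in the first factor, which leaves boundedly many possibilities for $x_i$. Columns are treated symmetrically. ■

Kanazawa and Yoshinaka (2023, Theorem 10) obtained their negative example from a region on which the relevant quotients are regular. The next lemma is a local form of that idea, valid for every bounded semilinear language.

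**Lemma 7** *Let $X$ be definable and let $i<j$. There is $M\ge1$ such that, for every $d\in M\mathbb Z$, there is $N$ for which*

$$x\in X\iff x+(d,0)\in X$$

*holds for all $x\in R_{ij}-\Lambda_N$ outside boundedly many columns of each plane. The same is true with $(0,d)$ and rows.*

**Proof** By symmetry, we treat only the first statement. Call such an $M$ a *period* of $X$.

It suffices to find $M$ and $N$ such that $x\in X$ implies $x\pm(M,0)\in X$, under the same provisos on $x$. The full statement then follows by taking several steps, using Lemma 6, at the cost of a larger $N$ and more exceptional columns.

We use induction along Lemma 3, for all types at once. Regular sets are periodic in $l$ outside an initial range of columns. For Boolean operations, take a common multiple of the periods.

For $X=O_e$, apply Lemma 4(c) with $n=\mu_0$ and with $M$ divisible by $\mu_0$. Exclude also the columns $l<M$. Suppose that $x\in X$ but $x\pm(M,0)\notin X$. There is a horizontal change between these two points. There is also a vertical change between the second point and $x+(\pm M,d)\in X$. So $x\in\Lambda_N$, provided that $N$ is large enough.

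For a product, it suffices to consider one term of (2). Write $x=x'x''$ with $x'\in X\cap R_{ih}$ and $x''\in Y\cap R_{hj}$.

*Case 1: $i<h<j$.* Let $n$ be a period of $Y$ for type $(h,j)$. Choose a period $M$ of $X$ for type $(i,h)$ to which Lemma 4(c) applies with this $n$, and let $\rho$ be the resulting bound. Choose $N$ large enough for the shifts $\pm M$ in $X$ and for all shifts $d\in n\mathbb Z$ with $|d|\le\rho$ in $Y$. The plane of $x$ determines the planes of $x'$ and $x''$.

Let $x\notin\Lambda_N^{ij}$. If $x'\notin\Lambda_N^{ih}$, shift $x'$ by $\pm(M,0)$, using the induction hypothesis.

Otherwise $x''\notin\Lambda^{hj}_N$, by the second clause of the definition. Each exceptional column for $x''$ determines a row for $x'$, and this row contains boundedly many points of $\Lambda_N^{ih}$. After excluding the columns of these points, we may assume that $x''$ is not exceptional. Lemma 4(c) gives $x'+(\pm M,d)\in X$, and the induction hypothesis gives $x''-(d,0)\in Y$. The concatenation of these two strings is $x\pm(M,0)$.

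*Case 2: $h=i$.* The set $X\cap a_i^*$ is ultimately periodic. Take a common multiple $M$ of its eventual period and a period of $Y$. If $x'$ is long enough, change its length by $\pm M$. Otherwise $x''$ is within bounded distance of $x$, and the induction hypothesis for $Y$ applies.

*Case 3: $h=j$.* Let $n$ be the eventual period of $Y\cap a_j^*$, and choose $M$ as in Case 1. If $x''$ is long enough, apply Lemma 4(c) to $x'$ and shorten $x''$ by $d$. Otherwise $x'$ is within bounded distance of $x$, and the induction hypothesis for $X$ applies. ■

### 3.3. Flows

Fix descriptions of the relations $x\in\Lambda^{ij}_N$, with $N$ as a variable and with a common modulus $\mu_1$. From now on, $t$ ranges over the positive multiples of $\mu_1$. "Sufficiently divisible" means "a multiple of a suitable fixed number".

Two points of a plane are in the same *cell* if they satisfy the same inequalities of the description, with $N=t^2$. If they also differ by a vector in $t\mathbb Z^2$, then both or neither belong to $\Lambda_{t^2}$.

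Let $v=(p,q)\in V$. We allow the following *moves* in a plane.

- (M1) From any $x$ to $x+ntv$, for any $n\in\mathbb N$.
- (M2) From $x\notin\Lambda_{t^2}$ to $x+(tp,0)$ or to $x+(0,tq)$.
- (M3) From $x\notin\Lambda_{t^2}$ to any $y\in x+t\mathbb N^2$ in the same cell.

If $v$ lies on an axis, only (M1) is allowed. The *flow* $F_{t,v}(X)$ of $X\subseteq R_{ij}$ is the set of points reachable from $X$ by finitely many moves.

**Example 1** For $L=\{a^lb^r\mid l\le r\le2l\}$, the barrier surrounds the lines $r=l$ and $r=2l$. For large $t$, the flow of $\{\varepsilon\}$ in direction $(1,1)$ stays on the first line.

For $L=\{a^lb^rc^n\mid l=r\text{ or }r>n\}$, the barrier of type $(1,2)$ is finite. In a short context the equation $l=r$ does not affect membership once $r$ is large. The same flow now leaves the barrier and spreads both horizontally and vertically.

The next lemma is a flattening argument of the kind used for counter systems (Bardin et al., 2005).

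**Lemma 8** *One can compute a parametric formula for the relation $y\in F_{t,v}(\{x\})$.*

**Proof** Each move is expressed by a parametric formula. The number of cells in a plane is at most a computable constant $C$, independent of $t$.

In a shortest sequence of moves, no two moves (M1) are consecutive. Moreover, at most two moves of the other kinds start in any one cell. Otherwise a single move (M3) would lead from the first of three such starting points to the third. Hence $4C+1$ moves suffice. ■

The following two lemmas show that the flow is forced and that nothing more is forced.

**Lemma 9** *Let $X\subseteq R_{ij}$ be definable, and let $c\in\mathbb N^2-\{0\}$ satisfy $X+c\subseteq X$. If $v$ is a neighbor of $c$, then there is $\kappa\in\mathbb N$ such that*

$$F_{t,v}(X)+\kappa c\subseteq X$$

*for all sufficiently divisible $t$.*

**Proof** If $c$ lies on an axis, take $\kappa=0$. So assume that both coordinates of $c$ are positive. Call $z$ an *exit* for a vector $w$ if $z\in X$ and $z+w\notin X$.

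First, some positive multiple $w_0$ of $v$ has boundedly many exits per plane. If $v$ is parallel to $c$, take $w_0=c$. Otherwise, use the description of $X$ from Lemma 5, with modulus $\mu$. No line through the origin with direction in $U$ contains $c$ or strictly separates $c$ from $v$. So a suitable multiple $w_0$ of $v$ can be written, for every $u\in U$, as

$$w_0=\alpha_uc+\beta_u\mu u\qquad\text{with }\alpha_u\in\mathbb N,\ \beta_u\in\mathbb Z.$$

If $z\in X$, then $z+\alpha_uc\in X$ for every $u$. By Lemma 4(b), $z+w_0\in X$, with boundedly many exceptions.

Second, let $(P,Q)$ be a positive multiple of $c$ whose entries are divisible by both periods from Lemma 7. Put $w_1=(P,0)$ and $w_2=(0,Q)$. If $z$ is an exit for $w_1$, then

$$z\in X,\qquad z+w_1\notin X,\qquad z+w_1+w_2\in X.$$

By Lemma 7, there is $N_0$ such that all such $z$ outside $\Lambda_{N_0}$ lie in boundedly many columns and also in boundedly many rows. The same holds for $w_2$. Let $\kappa$ bound the total number, per plane, of exits for $w_0$ and of exits for $w_1$ or $w_2$ outside $\Lambda_{N_0}$.

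We now cut the moves into small steps. Consider a move (M3) from $x$ to $y$. Prescribe a weak sign for the $(l,r)$-part of each inequality that defines the cells. The vectors of $\mathbb N^2$ with these signs form a finitely generated monoid, by Gordan's lemma. There are finitely many such monoids, they do not depend on $t$, and one of them contains $(y-x)/t$.

So the move is a sequence of steps $tg$, with $g$ from a fixed finite subset of $\mathbb N^2$, along which every linear form varies monotonically. The intermediate points remain in the cell, and hence outside $\Lambda_{t^2}$.

For sufficiently divisible $t$, any sequence of moves can therefore be cut into steps $w_0,w_1,w_2$, where each step $w_1$ or $w_2$ starts within distance $O(t)$ of a point outside $\Lambda_{t^2}$. For large $t$, such a step starts outside $\Lambda_{N_0+\kappa\|c\|}$.

Follow such a sequence from a point of $X$. Alongside the current point $x$, keep a point $z=x+dc\in X$, starting with $d=0$. When the next step is $w$, take it if $z+w\in X$. Otherwise increase $d$ by one and try again.

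As long as $d\le\kappa$, each failure occurs at one of the exits counted by $\kappa$. These exits are distinct, because $z$ strictly increases. So $d$ never exceeds $\kappa$, and the final point $y$ satisfies $y+\kappa c\in X$. ■

**Lemma 10** *For every definable $X\subseteq R_{ij}$, every $t$ and every $v\in V$, there is a definable $Y$ with*

$$X\subseteq Y\subseteq F_{t,v}(X)\qquad\text{and}\qquad Y+tv\subseteq Y.$$

**Proof** If $v$ lies on an axis, take $(a_i^t)^*X$ or $X(a_j^t)^*$. Otherwise, let $v=(p,q)$. The residue classes of $(l,r)$ modulo $(tp,tq)$ are regular, so we may treat them separately.

Fix one class and rescale it to $\mathbb N^2$. Then $tv$ becomes $(1,1)$, and the moves (M2) become unit steps. The sets $Z+\mathbb N(1,0)$ and $Z+\mathbb N(0,1)$ are definable whenever $Z$ is.

Let $E$ be the part of $\Lambda_{t^2}$ in this class. It is thin and definable. Its congruences are constant on each plane, so Lemma 4 applies with $\mu=1$. Let $d$ exceed the norm of every wall direction of $E$, and let $E^+$ consist of the points within distance $d$ of $E$. The set $E^+$ has the same properties.

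The cells need not be definable. We replace them by finitely many definable classes, obtained by counting.

*Step 1: Counting.* Call a function *definable* if it has finite range and definable level sets. Suppose that a definable $Z$ has boundedly many points per row. Then the number of its points in the row of $x$, weakly to the left of $x$, is a definable function of $x$. Indeed, this number is at least $n$ on the set $Z_n$, where

$$Z_1=Z+\mathbb N(1,0),\qquad Z_{n+1}=\big(Z\cap(Z_n+(1,0))\big)+\mathbb N(1,0).$$

The same holds for columns. If $Z$ has boundedly many points per plane, then $|\{z\in Z\mid z\le x\}|$ is definable as well. To obtain it, first form the column count $f$, and then add the row counts of the sets $\{f\ge n\}$ for $n\ge1$.

*Step 2: Chains.* Let $Z$ be $E$ or $E^+$, and let $u=(u_1,u_2)$ be primitive with $u_1\ne0$ and $u_2>0$. By thinness, every point of $Z$ lies within a fixed distance $\rho_0$ of a wall. A progression with difference $u$ has at most some fixed number $\rho$ of terms within distance $\rho_0$ of walls not parallel to $u$.

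A *$u$-chain* of $Z$ is a maximal progression $z,z+u,z+2u,\dots$ in $Z$ with more than $\rho$ terms. It may be infinite. Every $u$-chain runs within distance $\rho_0$ of a wall parallel to $u$, so it lies on one of boundedly many lattice lines. By Lemma 4(a), each plane has boundedly many $u$-chains. The sets of first points, last points and nonlast points of $u$-chains are Boolean combinations of translates of $Z$, so they are definable.

We use finitely many *families* of chains. There is one family of $u$-chains of $E$ for each wall direction $u$ of $E$ that is not an axis. There is one further family, the $(1,1)$-chains of $E^+$.

By Lemma 4(b) with a large radius, all but boundedly many points of $E$ lie on a long progression in $E$ in a wall direction. Thinness excludes the axes, so these points lie on chains of $E$.

A *landmark* is a first or last point of a chain in one of the families, or a point of $E$ on no chain of $E$. The landmarks form a definable set with boundedly many points per plane.

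*Step 3: Colors.* For a family with direction $u$, put $\varphi(l,r)=u_2l-u_1r$. This form has a constant value $\varphi_\sigma$ on each chain $\sigma$ of the family. For $x=(l,r)$, let $\mathcal A(x)$ be the set of chains $\sigma$ in the family such that

- the first point of $\sigma$ is in a row $\le r$,
- the last point of $\sigma$, if there is one, is in a row $>r$, and
- $\varphi_\sigma\le\varphi(x)$.

These are the chains that cross the row of $x$ weakly to the left of $x$. They correspond bijectively to the nonlast points $(l',r-e)$ with $0\le e<u_2$ and $l'\le l-\lceil u_1e/u_2\rceil$. So $|\mathcal A(x)|$ is definable by Step 1.

The *color* of $x$ consists of the number of landmarks $\le x$ and the numbers $|\mathcal A(x)|$ for all families. It is a definable function.

Suppose that $x\le y$ have the same color. Then every landmark $\le y$ is also $\le x$. We draw two consequences.

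(i) *No chain with $u_1<0$ contains a point $z\neq x$ with $x\le z\le y$.*

Here $\varphi$ is strictly increasing in both coordinates, and every chain is finite. Let $\sigma\in\mathcal A(x)$. Its last point is above and to the left of $x$. That point is not $\le x$, hence not $\le y$, and so it lies above the row of $y$. This proves $\mathcal A(x)\subseteq\mathcal A(y)$.

Now suppose that $\sigma$ contains such a point $z$. Then $\varphi(x)<\varphi_\sigma\le\varphi(y)$. The last point of $\sigma$ is therefore not $\le x$, hence not $\le y$. Since it lies weakly to the left of $z$, it lies above the row of $y$. So $\sigma\in\mathcal A(y)-\mathcal A(x)$, contradicting the equality of colors.

(ii) *For a family with $u_1>0$, call a chain* active *if its first point is $\le x$ and it has no last point $\le x$. For every active $\sigma$, we have $\varphi_\sigma\le\varphi(x)$ if and only if $\varphi_\sigma\le\varphi(y)$.*

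Replacing $x$ by $y$ does not change which chains are active. Since $u_1>0$, the set $\mathcal A(x)$ consists exactly of the active chains with $\varphi_\sigma\le\varphi(x)$, and likewise for $y$. The sets $\mathcal A(x)$ and $\mathcal A(y)$ are thus nested and of equal size, so they coincide.

*Step 4: Classes.* Divide the points outside $E^+$ into *classes* by color. Separately, divide the nonlast points of $(1,1)$-chains of $E^+$ into classes by color. By Lemma 4(a), each line of direction $(1,1)$ has boundedly many points that are in no class.

We claim that if $x\le y$ are in the same class, then $y\in F_{t,v}(\{x\})$.

For a class of the second kind, the chains through $x$ and through $y$ are both active. By (ii), $\varphi(x)=\varphi(y)$, so a move (M1) leads from $x$ to $y$.

For a class of the first kind, take a monotone path of unit steps from $x$ to $y$ that stays within distance 1 of the segment $xy$. It suffices to show that this path avoids $E$, for then it consists of moves (M2).

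Suppose that the path contains $z\in E$. Then $z\ne x$, so $z$ is not a landmark. Hence $z$ lies on a chain $\sigma$ of $E$. By (i), this chain has $u_1>0$, and it is active because it contains $z$. By (ii), $x$ and $y$ lie on the same side of its line. Since $z$ is within distance 1 of the segment, one of the endpoints $y'\in\{x,y\}$ satisfies

$$|\varphi(y')-\varphi_\sigma|\le u_1+u_2.$$

As $\sigma$ is active, it has a point $z'\le y'$ with $z'+u\not\le y'$. Write $y'-z'=(\alpha,\beta)$. Then $\alpha<u_1$ or $\beta<u_2$, and $|u_2\alpha-u_1\beta|\le u_1+u_2$. These conditions give $\alpha,\beta\le\|u\|+1\le d$. Thus $y'\in E^+$, a contradiction.

*Step 5: The set $Y$.* Close $X$ under two operations: adding $(1,1)$, and jumping from $x$ to any $y\ge x$ in the same class. The result $Y$ satisfies the required inclusions by Step 4.

A shortest sequence of operations leading from $X$ to a given point visits each class at most twice. Consecutive points outside all classes lie on one line of direction $(1,1)$, so there are boundedly many in succession. The whole sequence therefore has bounded length. Hence $Y$ is obtained from $X$ by finitely many applications of

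$$Z\mapsto Z\cup\big(Z+(1,1)\big)\cup\bigcup_{C}\Big(C\cap\big((Z\cap C)+\mathbb N^2\big)\Big),$$

where $C$ ranges over the classes. This map preserves definability. ■

## 4. Decidability

We define *schemes* by induction on their type. For each $t$, a scheme $\sigma$ of type $(i,j)$ determines two sets $L_t(\sigma)\subseteq I_t(\sigma)\subseteq R_{ij}$. The first is the set that the scheme generates. The second is the set that it is forced to admit.

A scheme of type $(i,i)$ is one of the expressions $a_i^b$ and $a_i^b(a_i^t)^*$, with $b\in\mathbb N$. Both of its sets equal the value of the expression.

A scheme of type $(i,j)$ with $i<j$ consists of

- schemes $\sigma'$ and $\sigma''$ of types $(i,h)$ and $(h',j)$, where $h\le h'$, $h<j$ and $i<h'$;
- a list of distinct vectors $v_1,\dots,v_n\in V$, with $n\ge0$; and
- vectors $b_0,\dots,b_n\in\mathbb N^2$.

With all translations and flows taken in planes of type $(i,j)$, put

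$$L_t(\sigma)=L_t(\sigma')L_t(\sigma'')+\sum_{s=0}^nb_s+\sum_{s=1}^n\mathbb N\,tv_s,$$

and put $I_t(\sigma)=J_n$, where

$$J_0=I_t(\sigma')I_t(\sigma'')+b_0,\qquad J_s=F_{t,v_s}(J_{s-1})+b_s.$$

The numbers $b$ and the entries of the vectors $b_s$, throughout the scheme, are its *offsets*. If the offsets are disregarded, there are finitely many schemes, and they can be listed.

**Theorem 11** *The bounded semilinear language $L$ belongs to **EXREG** if and only if, for some positive multiple $t$ of $\mu_1$, the following holds:*

$(\ast)$ *Every $x\in K$ belongs to $L_t(\sigma)$ for some scheme $\sigma$ with offsets at most $t^2$ and with $I_t(\sigma)\subseteq K$.*

**Proof** By Lemma 2, we may replace the first condition by "$K$ is certified in $\mathcal D$".

Assume $(\ast)$. We show by induction that each $L_t(\sigma)$ has a grammar with a definable pre-fixed point whose start component is included in $I_t(\sigma)$. This is clear for type $(i,i)$. Concatenation and translation each need one production.

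To add $\mathbb Ntv$, where $v=(p,q)$, to the language of a nonterminal $B$, introduce the productions

$$C\to B\mid a_i^{tp}\,C\,a_j^{tq}.$$

Let $X_C$ be the set that Lemma 10 provides for $X_B$. Since flows are monotone, the induction goes through.

Only finitely many schemes occur in $(\ast)$. Join their grammars under a new start symbol, and give that symbol the definable component $K$. This certifies $K$.

Conversely, suppose that $K$ is certified in $\mathcal D$. If $\varepsilon\in K$, the scheme $a_1^0$ covers it. Take a grammar $G$ for $K-\{\varepsilon\}$ in Chomsky normal form, with a pre-fixed point $(X_B)_B$ in $\mathcal D$ such that $X_S\subseteq K$. Condition $(\ast)$ follows from the next claim, which we prove by induction on $j-i$.

*Claim.* For all sufficiently divisible $t$, the following holds. If $x\in L_G(B)\cap R$ begins with $a_i$ and ends with $a_j$, then $x\in L_t(\sigma)$ for a scheme $\sigma$ of type $(i,j)$ with offsets at most $t^2$ and with $I_t(\sigma)\subseteq X_B$.

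For $i=j$, this holds because $L_G(B)\cap a_i^*$ is ultimately periodic. Let $i<j$.

We build a finite graph whose edges have weights in $\mathbb N^2$. Each vertex $q$ carries a definable set $Y_q\subseteq R_{ij}$, and each edge from $q$ to $q'$ with weight $w$ satisfies

$$Y_q+w\subseteq Y_{q'}. \tag{3}$$

Every nonterminal $B$ is a vertex, with $Y_B=X_B\cap R_{ij}$. For each production $B\to CD$, write $L_G(C)\cap a_i^*$ as a finite union of sets $a_i^e(a_i^f)^*$. For each of these sets, add a vertex carrying $a_i^e(a_i^f)^*Y_D$. Give it an edge from $D$ of weight $(e,0)$, a loop of weight $(f,0)$, and an edge to $B$ of weight zero. Treat $L_G(D)\cap a_j^*$ symmetrically.

In a derivation tree for $x$, descend from the root as long as some child has a yield that begins with $a_i$ and ends with $a_j$. Each sibling passed on the way has its yield in $a_i^+$ or $a_j^+$. The descent ends at a node labeled $B_0$, whose children have yields $x'$ and $x''$ of types $(i,h)$ and $(h',j)$, as in the definition of a scheme.

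The induction hypothesis gives schemes $\sigma'$ and $\sigma''$ for these yields, with $I_t(\sigma')I_t(\sigma'')\subseteq Y_{B_0}$. The string $x$ is $x'x''$ translated by the weight of a path from $B_0$ to $B$.

We decompose this path in the manner of Parikh (1966). Mark the first visit to each vertex, and remove simple cycles from the stretches between and after the marks. What remains is a path $\pi$ that visits the same vertices and whose length is bounded in terms of the graph. The original weight is

$$\operatorname{weight}(\pi)+\sum_\gamma n_\gamma c_\gamma,$$

where $\gamma$ ranges over simple cycles of nonzero weight $c_\gamma$. Attach each $\gamma$ to an occurrence on $\pi$ of one of its vertices $q$. By (3), $Y_q+c_\gamma\subseteq Y_q$.

Choose one $\kappa$ that works in Lemma 9 for all vertices, all simple cycles of nonzero weight through them, and all neighbors of these weights. Choose $\Delta\ge1$ such that each $\Delta c_\gamma$ is a nonnegative integer combination of the neighbors of $c_\gamma$. Neither constant depends on $x$ or $t$. Call $\gamma$ *heavy* if $n_\gamma\ge2\kappa$, and in that case write

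$$n_\gamma=2\kappa+d_\gamma+f_\gamma\Delta t,\qquad 0\le d_\gamma<\Delta t.$$

Start with the set $I_t(\sigma')I_t(\sigma'')$ and walk along $\pi$, translating by the weight of each edge. At each vertex, process the attached cycles as follows.

- If $\gamma$ is not heavy, translate by $n_\gamma c_\gamma$.
- If $\gamma$ is heavy, then for each neighbor $v$ of $c_\gamma$ not yet used on this walk, apply $F_{t,v}$ and translate by $\kappa c_\gamma$. Then translate by further copies of $c_\gamma$, until $2\kappa+d_\gamma$ copies have been used in all.

By (3) and Lemma 9, the current set is included in $Y_q$, for the current vertex $q$, after each edge and after each cycle. In particular, the final set is included in $X_B$.

Merging consecutive translations gives a scheme $\sigma$ with $I_t(\sigma)\subseteq X_B$. Its new offsets are $O(t)$, uniformly in $x$, and hence at most $t^2$ for large $t$. The part of the original weight that we omitted is $\sum_{\gamma\text{ heavy}} f_\gamma\Delta t\,c_\gamma$. This is a nonnegative integer combination of the vectors $tv$ used in $\sigma$. Therefore $x\in L_t(\sigma)$. ■

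**Theorem 12** *It is decidable whether a given bounded semilinear language belongs to **EXREG**. If it does, one can compute a grammar for it, together with extended regular expressions over its quotients that denote an SPP. In particular, this holds for languages of polynomial growth given by context-free grammars.*

**Proof** Treat the offsets of a scheme as variables. By Lemma 8, membership in $L_t(\sigma)$ and in $I_t(\sigma)$ is then expressed by computable parametric formulas. There are finitely many schemes up to offsets, and $K$ is effectively semilinear. So $(\ast)$, together with the requirement that $t$ be a positive multiple of $\mu_1$, is a parametric formula. Apply Theorems 1 and 11.

If the answer is positive, find a suitable $t$ by search. For fixed $t$, the inclusions in Lemma 10 are Presburger conditions. The sets required by that lemma can therefore be found by enumerating the constructions of Lemma 3. The proofs of Theorem 11 and Lemma 2 then give the grammar and the expressions. ■

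## 5. Co-Word Problems

For the second family we need a necessary condition that holds for arbitrary languages.

**Lemma 13** *If $L\in\mathbf{EXREG}$, then there is a finite set of quotients of $L$ whose extended regular closure contains $u\backslash L$ for every nonempty $u$.*

**Proof** Take a grammar in Chomsky normal form with a pre-fixed point $(X_B)_B$ in $\mathcal E(L)$ and with $X_S\subseteq L$. Consider the strings of nonterminals $B_1\dots B_n$ for which $uB_1\dots B_n$ has a leftmost derivation from $S$. These are the stack contents of a pushdown automaton after reading $u$, so they form a regular set (Greibach, 1967).

The union of the corresponding products $X_{B_1}\dots X_{B_n}$ includes $u\backslash L$, because $X_B\supseteq L_G(B)$. It is included in $u\backslash L$ by (1). So $u\backslash L$ is a regular expression in the sets $X_B$, and these involve only finitely many quotients. ■

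Let $\pi$ be a morphism from $\Sigma^*$ onto a group $H$, where $\Sigma$ is finite and $\pi(\Sigma)$ is closed under inverses. Put $W_g=\pi^{-1}(g)$. The *co-word problem* is $\overline{W_1}$, and its quotients are the sets $\overline{W_g}$. We write $|g|$ for the distance from 1 to $g$ in the Cayley graph.

We use two known characterizations. First, $H$ is virtually free if and only if $W_1$ is context-free (Muller and Schupp, 1983; Dunwoody, 1985). Second, $H$ is virtually free if and only if it has the *bottleneck property* (Manning, 2005; Antolín, 2011). This property says that, for some $\delta$, every path joining the ends of a geodesic comes within distance $\delta$ of every vertex of that geodesic.

**Theorem 14** *The co-word problem of a finitely generated group $H$ belongs to **EXREG** if and only if $H$ is virtually free.*

**Proof** Suppose that $H$ is virtually free, with bottleneck constant $\delta$. Each $W_h$ is context-free. In a reduced grammar for $W_h$, all strings generated by one nonterminal have the same value in $H$, so sets of the form $W_g$ give an SPP. Let $D_h$ be the start symbol of such a grammar.

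Let $\mathbb B$ be the ball of radius $\delta$ about 1. For $|g|=\delta+1$, let $C_g$ be the component of $g$ in the complement of $\mathbb B$. For $f\in\mathbb B$, introduce a nonterminal $A_{f,g}$ with meaning

$$\{w\mid f\pi(w)\in C_g\}=\bigcup_{g'\in C_g,\ |g'|=\delta+1}W_{f^{-1}g'}\;\overline{\Big(\bigcup_{b\in\mathbb B}W_{g'^{-1}b}\Big)\Sigma^*}.$$

The equality follows by cutting a path at its last vertex of norm $\delta+1$. Give $S$ the meaning $\overline{W_1}$. Take all productions of the forms

$$S\to D_h,\qquad S\to A_{1,g},\qquad A_{f,g}\to D_h,\qquad A_{f,g}\to D_hA_{f',g'}$$

with $|h|\le4\delta+1$ that satisfy (1). It remains to derive each $w$ with $\pi(w)\ne1$. This is immediate if $|\pi(w)|\le\delta$.

Otherwise, take a geodesic $\gamma_0=1,\dots,\gamma_n=\pi(w)$ and put $e=2\delta+1$. For each $m\ge0$ with $me+\delta<n$, let $\mathbb B_m$ be the ball of radius $\delta$ about $\gamma_{me}$. Let $C^m$ be the component of $\gamma_n$ in the complement of $\mathbb B_m$.

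The balls are disjoint and connected. By the bottleneck property, $\mathbb B_{m+1}$ separates $\mathbb B_m$ from $\gamma_n$. It follows that $C^{m+1}\subseteq C^m$, and that the path of $w$ visits vertices $q_m\in\mathbb B_m$ in order, starting with $q_0=1$.

The set $\{x\mid q_m\pi(x)\in C^m\}$ is the meaning of some $A_{f,g}$. Cut $w$ at the vertices $q_m$. The value of each piece has norm at most $4\delta+1$. The inclusions $C^{m+1}\subseteq C^m$, together with $\gamma_n\in C^m$ and $1\notin C^0$, show that the productions needed to derive $w$ satisfy (1).

For the converse, suppose that $\overline{W_1}\in\mathbf{EXREG}$ and that the bottleneck property fails. By Lemma 13, there is $N$ such that every $W_g$ is in the extended regular closure of $\{W_h\mid|h|\le N\}$.

Consider bi-infinite strings $\omega$ that label geodesics $(\gamma_n)_{n\in\mathbb Z}$ with $\gamma_0=1$. Write $\omega[m,n)$ for the label from $\gamma_m$ to $\gamma_n$. Let $\Omega$ consist of those $\omega$ for which, for every $\delta$, some path from $\gamma_{\delta+1}$ to $\gamma_{-\delta-1}$ avoids the ball of radius $\delta$ about 1.

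A failure of the bottleneck property at radius $\delta'$ gives a finite geodesic that satisfies this condition for all $\delta\le\delta'$. So $\Omega$ is nonempty by compactness. It is closed. It is also invariant under the shift, since the condition for $\delta+1$ implies the shifted condition for $\delta$. By Birkhoff's recurrence theorem, we can fix $\omega\in\Omega$ in which each $\omega[0,n)$ occurs again at a positive position.

Put $g=\gamma_{-N-1}$, and take an expression for $W_g$ over the sets $W_h$ with $|h|\le N$. Add a marked copy $\dot c$ of each letter $c$, and reinterpret the expression over the larger alphabet. A letter $c$ now denotes $\{c,\dot c\}$. An atom $W_h$ now denotes $W_h$ together with all strings of length at most $N$ that belong to $W_h$ once their marks are removed. Call the resulting language $Y$.

Each atom has finitely many left quotients by fully marked strings. Brzozowski's rules show that every operation preserves this property, so $Y$ has it too.

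Call a pair $(p,z)$ *quiet* if every substring of $pz$ that begins inside $p$, and whose value has norm at most $N$, has length at most $N$. For a quiet pair, the old and new atoms agree on corresponding substrings of $pz$ and $\dot pz$. By induction on the expression,

$$pz\in W_g\iff\dot pz\in Y. \tag{4}$$

Put $i_0=0$ and $i_{s+1}=i_s+n_s$, where $n_s>0$ is a position at which $\omega[0,2i_s+N+1)$ occurs again. For $s<s'$, the $i_s+N+1$ letters after positions $i_s$ and $i_{s'}$ agree. By the pigeonhole principle, two terms $i<j$ of this sequence give prefixes $p=\omega[0,i)$ and $p'=\omega[0,j)$ whose marked copies have the same left quotient in $Y$.

Let $\delta=j+i+N+1$. Let $z$ label the following path. It runs along the geodesic from $\gamma_j$ to $\gamma_{\delta+1}$, then to $\gamma_{-\delta-1}$ outside the ball of radius $\delta$ about 1, and then along the geodesic to $g$.

The pair $(p',z)$ is quiet. A substring that begins inside $p'$ either ends on the first geodesic stretch, in which case it is geodesic, or ends at distance greater than $N$ from its start.

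The pair $(p,z)$ is also quiet. A substring that begins inside $p$ and uses at most $i+N+1$ letters of $z$ occurs in $\omega$, so it is geodesic. For a longer one, draw the path of $pz$ so that $z$ starts at $\gamma_j$. The substring starts within distance $i$ of $\gamma_j$ and ends at distance greater than $i+N$ from it. So its value has norm greater than $N$.

Now $p'z\in W_g$, so (4) and the choice of $i,j$ give $pz\in W_g$. Hence $\gamma_i=\pi(p)=\pi(p')=\gamma_j$, which is impossible on a geodesic. ■

## 6. Discussion

Theorem 11 indicates why the Diophantine difficulty of testing context-freeness does not affect **EXREG**. An arbitrary grammar may pump two blocks in any rational ratio. A grammar with a definable SPP can always be replaced by one whose ratios come from the computable finite set $V$. The remaining choices of contexts, moduli and offsets are then governed by the single parameter $t$.

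We have given no complexity bound for the decision procedure. It takes a finite presentation of the language as input, and it makes no claim about languages that are not bounded. It also does not decide the star-free variant of **EXREG** considered by Kanazawa and Yoshinaka (2023), because Lemma 10 uses the sets $(a_i^t)^*$. For co-word problems the two variants coincide, since the only star in the meanings constructed for Theorem 14 is in $\Sigma^*=\overline\varnothing$.
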